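# Singular Values, Column Norms and the Largest Row Norm of Tall Matrices with Independent Permutation-Invariant Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column norms are a cheap substitute for the singular values of a tall sparse matrix. Kushkuley studied this substitution for random $m\times k$ matrices with independent permutation-invariant columns. We take up two questions about that model, for $k\le m$ and $m\to\infty$:

- How far can the singular values be from the column norms?
- How far can such an estimate be improved?

Center the columns. Let $c_1\ge\dots\ge c_k$ be their norms, $R$ the largest row norm and $a$ the largest absolute entry. For fixed $\varepsilon\in(0,1/2)$ put $\Delta_i=(1+\varepsilon)R+m^{\varepsilon-1/2}c_i$. With probability tending to one, all singular values of the centered matrix satisfy $(c_i-\Delta_i)_+^2-5a^2\le\sigma_i^2\le(c_i+\Delta_i)^2$, and a corresponding estimate holds in every direction. No moment or density assumptions are needed. The coefficient $1$ of $R$ is optimal on both sides: for every sequence of norms with $\sum c_j^4\ge m^{\delta}c_1^4$, where $\delta>0$ is fixed, some matrix of the model attains the directional estimate asymptotically. We also show that $R$ cannot be replaced by the root mean square row norm, and that one of Kushkuley's estimates fails as stated.

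## 1 Introduction

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|$ for the Euclidean or operator norm. Symmetric matrices are compared in the positive semidefinite order, and a scalar in such a comparison stands for a multiple of the identity. As in [11], the *size* $|u|$ of a vector is the sum of its coordinates.

Let $X$ be a real random $m\times k$ matrix with columns $u_1,\dots,u_k$. Our only assumption is

**(S)** $k\le m$, the columns are independent, and the distribution of each column is invariant under permutations of coordinates.

Different columns may have different distributions. Let $Z=(z_{ij})$ be the matrix with the centered columns $z_j=u_j-\frac{|u_j|}{m}\mathbf 1$, and set

$$c_j=\|z_j\|,\qquad C=\operatorname{diag}(c_1,\dots,c_k),\qquad R=\max_i\Big(\sum_j z_{ij}^2\Big)^{1/2},\qquad a=\max_{i,j}|z_{ij}|\le R .$$

The columns are listed so that $c_1\ge\dots\ge c_k$. If $s$ is the vector of column sizes, then

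$$X^TX=Z^TZ+ss^T/m,\qquad\text{and we put}\qquad G=C^2+ss^T/m,\quad \bar\sigma_i=\sigma_i(G)^{1/2}. \tag{1}$$

When the sizes and norms are fixed, $G$ is the expected Gram matrix $E(X^TX)$ of [11]. By interlacing, $c_i\le\bar\sigma_i\le c_{i-1}$ for $i\ge2$. If $u_j$ has at most $L$ non-zero entries, then $(1-L/m)\|u_j\|^2\le c_j^2\le\|u_j\|^2$. For a sparse matrix, therefore, the main difficulty is to compare $X^TX$ with $G$.

Corollary 8 (ii) of [11] bounds $|E\sigma_i^2(X)-\sigma_i(G)|$ by $(k-1)c_1^2/\sqrt{m-1}$. Part (iii) asserts a bound of order $c_1^2\sqrt{k/m}$ for columns that are uniformly distributed subject to their size and norm. We show that the deviation is controlled by the largest row norm.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $m_0(\varepsilon)$ with the following property. Let $X$ satisfy (S), let $m\ge m_0(\varepsilon)$, and set*

$$\Delta(c)=(1+\varepsilon)R+m^{\varepsilon-1/2}c .$$

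*With probability at least $1-\varepsilon$, every unit vector $x\in\mathbb R^k$ satisfies*

$$\big(c-\Delta(c)\big)_+^2-5a^2\ \le\ \|Zx\|^2\ \le\ \big(c+\Delta(c)\big)^2,\qquad\text{where } c=\|Cx\|. \tag{2}$$

The same two inequalities follow for each pair $(\sigma_i(Z),c_i)$ and each pair $(\sigma_i(X),\bar\sigma_i)$; see Corollary 1. Since $R^2\ge\sum c_j^2/m$, the second term of $\Delta(\|Cx\|)$ is $o(R)$ as soon as $\sum c_j^2\ge m^{3\varepsilon}c_1^2$.

The coefficient of $R$ cannot be lowered on either side, for any sequence of norms that is not dominated by a few columns.

**Theorem 2.** *Fix $\delta>0$. Let $k\le m$ and $1\ge c_1\ge\dots\ge c_k>0$ depend on $m$, with $\sum c_j^4\ge m^{\delta}c_1^4$. Let $u_j=\mathbf 1+c_j\xi_j$, where the $\xi_j$ are independent and uniform on the unit sphere of $\mathbf 1^\perp$. Then $X$ is non-negative and has fixed column sizes and norms. As $m\to\infty$, in probability,*

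$$\max_{\|x\|=1}\frac{\|Zx\|-\|Cx\|}{R}\to1,\qquad \min_{\|x\|=1}\frac{\|Zx\|-\|Cx\|}{R}\to-1,\qquad \frac aR\to0 .$$

**Remark 1.** The term $5a^2$ lowers the bound for $\|Zx\|$ by at most $\sqrt5\,a$, and by only $o(R)$ if $a=o(R)$ or $R=o(c)$. We do not know whether it can be removed in the remaining case, where $a$, $R$ and $c$ are comparable. Our estimates hold with high probability, whereas those of [11] concern expectations.

**Remark 2.** For Gaussian matrices, estimates like (2) come from Gordon's comparison theorem [9]. Seginer [14] bounded the expected norm of a matrix with i.i.d. centered entries by an unspecified multiple of the expected largest row and column norms; cf. [12] for recent estimates up to constants with non-identical entries. Sharp leading terms are known for independent entries that are small by a power of a logarithm [6], and for sub-Gaussian rows [17]. Independent sub-Gaussian columns are treated in [13], with constants depending on the sub-Gaussian norm.

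The closest works are those of Benaych-Georges, Bordenave and Knowles [3] and of Dumitriu and Zhu [7]. They bound the ends of the spectrum for independent bounded entries, and their error terms are negligible when the entries are small. Theorem 1 allows dependence within columns and entries as large as $R$, and it covers all singular values and all directions. Its error is measured on the scale of $R$, which in a tall matrix can be far below the column norms.

Section 2 bounds the spectral radius of a non-backtracking matrix, and Section 3 deduces Theorem 1. Section 4 contains the proof of Theorem 2 and three further examples, one of which contradicts Corollary 8 (iii) of [11]. First we record two lemmas.

### 1.1 Preliminaries

**Lemma 1.** *Let $(w_1,\dots,w_m)$ be a uniformly random permutation of a vector with sum $0$ and squared norm $v$. Let $I,J$ be disjoint index sets with $p$ and $q$ elements, where $1\le d=p+q<m$. Then*

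$$E\Big[\prod_{i\in I}w_i^2\cdot\Big|E\Big(\prod_{i\in J}w_i\ \Big|\ w_i,\ i\in I\Big)\Big|\Big]\le K_{p,q}\frac{v^{p+q/2}}{(m-d)^d},$$

*where $K_{p,q}=1$ if $q=0$ or $(p,q)=(0,2)$, and $K_{p,q}=d^{2d}$ otherwise.*

Proof. Clearly $E\prod_{I}w_i^2\le v^p/(m-d)^p$. The conditional expectation is at most $|q!\,e_q|/(m-d)^q$ in absolute value, where $e_q$ is the elementary symmetric function of the entries outside $I$. In terms of the power sums $P_t$ of these entries,

$$q!\,e_q=\sum_{\pi\in S_q}\operatorname{sgn}(\pi)\prod_{\text{cycles of }\pi}P_{\text{length}} .$$

Here $|P_1|=|\sum_I w_i|\le\sqrt{dv}$, and $|P_t|\le v^{t/2}$ for $t\ge2$. Hence $|q!\,e_q|\le d^{2d}v^{q/2}$. If $(p,q)=(0,2)$, then $2e_2=-v$. ∎

Regard a real $m\times k$ matrix $W$ as a set of edge weights on the complete bipartite graph of rows and columns. Its *non-backtracking matrix* $B$ is indexed by directed edges. We set $B_{ef}=w_f$ if $f$ starts where $e$ ends and is not the reversal of $e$, and $B_{ef}=0$ otherwise. Let $\rho(B)$ be its spectral radius.

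The next lemma is a consequence of the weighted Ihara–Bass formula (cf. [16] and [3, Lemma 4.1]). Its second case uses an imaginary parameter, as in [7].

**Lemma 2.** *Suppose that all $|w_{ij}|<1$ and $\rho(B)<1$. For $\kappa=\pm1$ put $Y_{ij}=w_{ij}/(1-\kappa w_{ij}^2)$. Let $D_{\rm row}$ and $D_{\rm col}$ be the diagonal matrices of row and column sums of $(w_{ij}Y_{ij})$. Then*

$$Y^T(1+D_{\rm row})^{-1}Y\le 1+D_{\rm col}\qquad\text{if }\kappa=1,$$

$$Y^T(1-D_{\rm row})^{-1}Y\ge D_{\rm col}-1\qquad\text{if }\kappa=-1\text{ and }D_{\rm row}<1 .$$

Proof. For complex $|\zeta|\le1$ define a matrix indexed by vertices:

$$M_{\mu\mu}=1+\sum_\nu\frac{\zeta^2w_{\mu\nu}^2}{1-\zeta^2w_{\mu\nu}^2},\qquad M_{\mu\nu}=-\frac{\zeta w_{\mu\nu}}{1-\zeta^2w_{\mu\nu}^2}\quad(\mu\ne\nu),$$

where non-edges have weight $0$. Suppose that $M\psi=0$, and put $\phi(\mu\to\nu)=(\psi_\nu-\zeta w_{\mu\nu}\psi_\mu)/(1-\zeta^2w_{\mu\nu}^2)$. Then $\sum_\nu\zeta w_{\mu\nu}\phi(\mu\to\nu)=\psi_\mu$, and so

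$$(\zeta B\phi)(\mu\to\nu)=\psi_\nu-\zeta w_{\mu\nu}\phi(\nu\to\mu)=\phi(\mu\to\nu).$$

Thus $\phi=0$ and $\psi=0$, so $M$ is invertible.

Let $\zeta^2$ move along the real line from $0$ to $\kappa$. The row block of $M$ stays diagonal and positive. Its Schur complement is real, symmetric and invertible, and it starts at the identity. It therefore stays positive definite. At $\zeta^2=\kappa$ it equals $1+\kappa D_{\rm col}-\kappa Y^T(1+\kappa D_{\rm row})^{-1}Y$. ∎

## 2 Non-backtracking Walks

In Sections 2 and 3, $\eta\in(0,1/2)$ is fixed and $m$ is large in terms of $\eta$. The letter $K$ denotes constants that depend only on $\eta$.

**Theorem 3.** *Let $k\le m$. Let the columns of $W$ be independent uniformly random permutations of fixed vectors with sums $0$ and squared norms $v_j$. Suppose that*

$$|w_{ij}|\le1-\eta,\qquad v_j\le m^{1/2-\eta},\qquad\sum_jv_j^2\le(1-\eta)m .$$

*Then $P(\rho(B)\ge1)\le m^{-\eta}$ for all $m\ge m_0(\eta)$.*

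The proof counts walks along the lines of [3]. To admit large weights we discard tangled walks, an idea due to Friedman [8] and developed by Bordenave [4]. Lemma 1 takes the place of independence of the entries.

Proof. Multiply $W$ by $\lambda=1+\eta/5$ and keep the same notation. Now

$$|w_{ij}|\le\omega:=1-4\eta/5,\qquad v_j\le v:=2m^{1/2-\eta},\qquad\sum v_j^2\le m,$$

and we must bound $P(\rho(B)\ge\lambda)$. Put $n=\lceil4\log m/\log\lambda\rceil$.

**Embeddings.** Since $k\le m$, Hölder's inequality gives $\sum_jv_j^t\le m$ for $0<t\le2$. Hence $\sum_jv_j^t\le mv^{(d-2)_+}$ for $0<t\le d$.

Let $H$ be a connected bipartite graph with at most $2n$ edges and with degrees $d_\mu\ge1$. Let $\ell$ be its number of leaves, and let $g=\#\text{edges}-\#\text{vertices}+1$ be its cycle rank. Then $\sum_\mu(d_\mu-2)_+=2g-2+\ell$. Sum over the embeddings of $H$ into our graph, writing $j(\mu)$ for the image of a column vertex $\mu$. For any exponents $0<t_\mu\le d_\mu$ we get

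$$\sum_{\text{embeddings}}\ \prod_{\text{columns }\mu}\frac{v_{j(\mu)}^{t_\mu}}{(m-2n)^{d_\mu}}\le\frac{m^{\#\text{vertices}}}{(m-2n)^{\#\text{edges}}}\,v^{2g-2+\ell}\le2m^{1-g}v^{2g-2+\ell}. \tag{3}$$

**Tangles.** Constants $\delta_0\in(0,1)$ and $\ell_0$, depending only on $\eta$, will be fixed in (6). A *tangle* is a connected subgraph that has no leaves, has cycle rank at least $2$, and has at most $\ell_0$ edges, all with $|w_e|>\delta_0$.

A given subgraph is a tangle with probability at most $\delta_0^{-2\ell_0}E\prod_e w_e^2$. By Lemma 1 and (3), a tangle exists with probability at most $Kv^2/m\le Km^{-2\eta}$.

For a non-backtracking walk $\gamma$ with $n$ steps, let $w(\gamma)$ be the product of its weights. Let $n_e(\gamma)$ be the number of its traversals of the edge $e$, in either direction. Put $\chi(\gamma)=0$ if the edges with $n_e(\gamma)\ge3$ contain a tangle, and $\chi(\gamma)=1$ otherwise. Define

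$$N_{ef}=\sum_\gamma\chi(\gamma)w(\gamma),$$

where the sum is over such walks with first directed edge $e$ and last directed edge $f$.

If there is no tangle, then $B^n=B_1N$, where $B_1$ is the non-backtracking matrix with unit weights. Since $\|B_1\|\le m$, the inequality $\rho(B)\ge\lambda$ then forces $\|N\|_F\ge m^3$. By Markov's inequality it suffices to prove

$$E\|N\|_F^2\le m^2. \tag{4}$$

**Shapes.** Expand $\|N\|_F^2$ as a sum over pairs $(\gamma,\gamma')$. The two walks have a common start $o$ and a common end $o'$. Their union $H$ is connected, and only $o$ and $o'$ can be leaves. Call an edge *single* if $n_e(\gamma)+n_e(\gamma')=1$, and *multiple* otherwise.

Call $o$, $o'$ and the vertices of degree at least $3$ *nodes*. There are at most $2g+2$ nodes. They cut $H$ into $h\le3g+1$ *chains*, that is, paths (possibly closed) between nodes with no interior nodes. A walk that enters a chain must run through it. So the edges of a chain are either all single or all multiple.

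The *shape* of the pair is the isomorphism class of the bipartite graph $H$ together with $o$, $o'$ and the set of single edges. A shape is specified by its nodes and by the endpoints, length and type of each chain. As $g\le2n$, there are at most $n^{K(g+1)}$ shapes of cycle rank $g$.

Fix an embedded shape. The pairs that produce it contribute

$$\prod_{e\text{ single}}w_e\cdot\prod_{e\text{ multiple}}w_e^2\cdot F,$$

where $F$ depends only on the weights of the multiple edges. On a multiple edge,

$$n_e(\gamma)+n_e(\gamma')-2\ge(n_e(\gamma)-2)_++(n_e(\gamma')-2)_+ .$$

Since $|w_e|\le1$, it follows that $|F|\le S^2$, where

$$S=\sum_\gamma\chi(\gamma)\prod_e|w_e|^{(n_e(\gamma)-2)_+}$$

and $\gamma$ runs over the non-backtracking $n$-step walks in $H$ from $o$ to $o'$. Let $S_g$ be a non-random upper bound for $S$ over all embedded shapes of cycle rank $g$.

Condition on the multiple edges and apply Lemma 1 in each column. A column that is not a node has $(p,q)=(2,0)$ or $(0,2)$, so its constant is $1$. The degrees of the nodes add up to $2h$, so their constants have product at most $(2n)^{4h}$. By (3) with $\ell\le2$,

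$$E\|N\|_F^2\le2m\sum_{g\ge0}n^{K(g+1)}\,(4m^{-2\eta})^g\,S_g^2. \tag{5}$$

**Large cycle rank.** All degrees in $H$ are at most $2h\le6g+2$, so we may take $S_g=(6g+2)^n$. Since $n\le K\log m$, there is $g_0=g_0(\eta)$ such that $S_g^2\le m^{\eta g}$ for $g>g_0$.

**Small cycle rank.** Let $g\le g_0$, and put

$$h_0=3g_0+1,\qquad\Lambda=1+\frac{8h_0^2}{1-\omega},\qquad\delta_0=\frac1{4h_0\Lambda},\qquad\ell_0=h_0\Big\lceil\frac{\log\delta_0}{\log\omega}\Big\rceil. \tag{6}$$

The *weight* of a chain is the product of its $|w_e|$. Call a chain *strong* if its weight exceeds $\delta_0$. A strong chain has at most $\log\delta_0/\log\omega$ edges, each with $|w_e|>\delta_0$.

Fix the set $T$ of chains that $\gamma$ traverses at least three times. There are at most $2^{h_0}$ choices. If $\chi(\gamma)=1$, each component of the union of the strong chains in $T$ has at most one cycle, since otherwise pruning its leaves would leave a tangle.

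In such a graph at most two non-backtracking walks have given endpoints and a given number of chains, one for each direction around the cycle. There are at most $2h_0$ nodes, and each chain has weight at most $\omega$. Hence the non-backtracking sequences of strong chains from $T$, including the empty one, have total weight at most $\Lambda$.

An arbitrary non-backtracking sequence of chains from $T$ consists of such sequences, separated by individual chains that are not strong. The total weight of all these sequences is thus at most

$$\Lambda\sum_{t\ge0}(2h_0\delta_0\Lambda)^t=2\Lambda .$$

Now mark in $\gamma$ the first two traversals of each chain. There are at most $2h_0$ marked traversals, with at most $2h_0$ choices for each. Each is followed by a possibly empty sequence of unmarked traversals of chains from $T$. The product of the weights of these sequences is exactly the term of $\gamma$ in $S$. Therefore

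$$S\le2^{h_0}\sum_{t\le2h_0}(4h_0\Lambda)^t\le K .$$

With the two bounds on $S_g$, the right side of (5) is at most $Kmn^K$. This proves (4) and the theorem. ∎

## 3 Singular Values of Matrices with Invariant Columns

Condition on the multiset of entries of each column of $X$. The columns of $Z$ become independent uniformly random permutations of fixed vectors with sum $0$, and $C$ and $a$ become non-random. It suffices to prove Theorem 1 in this case, with $Z\ne0$. Put

$$y=\frac1m\sum_jc_j^2,\qquad\text{so that}\qquad y\le R^2\le my .$$

### 3.1 A Weighted Estimate

We choose the edge weights as a nonlinear function of the entries, so that the matrix $Y$ of Lemma 2 is exactly a shifted and rescaled copy of $Z$. Exact reductions to a non-backtracking matrix appear in other settings in [1] and [5].

**Lemma 3.** *Let $\Theta=\operatorname{diag}(\theta_j)>0$ and $0<\tau\le1/\eta$ be non-random. Suppose that the numbers $v_j=c_j^2/\theta_j^2$ satisfy $v_j\le m^{1/2-\eta}$ and $\sum v_j^2\le(1-\eta)m$. There is $\eta'=\eta'(\eta)>0$ such that, for large $m$ and outside an event of probability at most $2m^{-\eta'}$, the condition*

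$$\sum_jz_{ij}^2/\theta_j^2\le(1-\eta)\tau\quad\text{for all }i \tag{7}$$

*implies*

$$Z^TZ\le(1+\tau)\big(C^2+(1+\eta)\Theta^2\big), \tag{8}$$

$$Z^TZ\ge(1-\tau)(C^2-\Theta^2)-5a^2\qquad\text{if }\tau<1. \tag{9}$$

Proof. We may assume that (7) has positive probability. Then $a_j=\max_i|z_{ij}|$ satisfies $a_j^2\le(1-\eta)\tau\theta_j^2$. We use $\kappa=1$ for (8) and $\kappa=-1$ for (9). Let $f$ be the inverse of the increasing function $w\mapsto w/(1-\kappa w^2)$, $|w|<1$. Put

$$\omega_j=(1+\eta/4)\frac{a_j}{\theta_j},\qquad\tilde\theta_j=\begin{cases}\theta_j,&\kappa=1,\\ \theta_j(1+\omega_j^2),&\kappa=-1,\end{cases}\qquad F_j(z)=f(z/\tilde\theta_j).$$

For $|z|\le(1+\eta/4)a_j$ and a suitable $\eta'>0$, the function $F_j$ is defined and

$$|F_j(z)|\le\min\{|z|/\theta_j,\ 1-\eta'\},\qquad F_j'(z)\ge\frac1{K_\kappa\tilde\theta_j}, \tag{10}$$

where $K_1$ depends only on $\eta$ and $K_{-1}=1$. Indeed, for $\kappa=1$ we have $|f(t)|\le|t|$, and the argument of $f$ stays in $[-2/\sqrt\eta,\,2/\sqrt\eta]$. For $\kappa=-1$ we have $f'\ge1$ and $\omega_j^2\le1-\eta/2$. Moreover $t=|z|/\theta_j\le\omega_j$ satisfies $|z|/\tilde\theta_j\le t/(1+t^2)$, which gives $|F_j(z)|\le t$.

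Next we restore the zero column sums. We have $|F_j(z)-z/\tilde\theta_j|=F_j(z)^2|z|/\tilde\theta_j$ and $\sum_iz_{ij}=0$. Hence $|\sum_iF_j(z_{ij})|\le a_jv_j/\tilde\theta_j$. By (10), and since $v_j=o(m)$, there is a non-random $b_j$ with

$$\sum_iF_j(z_{ij}-b_j)=0,\qquad|b_j|\le K_\kappa a_jv_j/m\le\eta a_j/4 .$$

Put $Z'=Z-\mathbf 1b^T$ and $w_{ij}=F_j(z'_{ij})$. Then $Y=Z'\tilde\Theta^{-1}$ and $Z'^TZ'=Z^TZ+mbb^T$. Furthermore,

$$mb_j^2\le Km^{-2\eta}a_j^2\le Km^{-2\eta}\min\{c_j^2,\theta_j^2\},\qquad\sum_jb_j^2/\theta_j^2\le K\tau/m. \tag{11}$$

By (10) and (11), $\sum_iw_{ij}^2\le(1+o(1))v_j$. After decreasing $\eta'$, Theorem 3 gives $\rho(B)<1$ with probability at least $1-m^{-\eta'}$. Also, (7) and (11) give $\sum_j(z'_{ij})^2/\theta_j^2\le\tau$ for all $i$.

In both cases $w_{ij}Y_{ij}\le(z'_{ij})^2/\theta_j^2$, so $D_{\rm row}\le\tau$. For $\kappa=1$ the same inequality gives $D_{\rm col}\le C^2\Theta^{-2}+\eta$. Lemma 2 now yields (8), because $Z^TZ\le Z'^TZ'$.

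For $\kappa=-1$ we have $w_{ij}Y_{ij}\ge Y_{ij}^2$, so $D_{\rm col}\ge C^2\tilde\Theta^{-2}$. Lemma 2 gives $Z'^TZ'\ge(1-\tau)(C^2-\tilde\Theta^2)$. Finally,

$$\tilde\theta_j^2\le\theta_j^2(1+3\omega_j^2)\le\theta_j^2+4a^2,\qquad m\|b\|^2\le a^2\sum_jv_j^2/m\le a^2 .$$

This proves (9). ∎

### 3.2 Choice of the Weights

Long columns will need larger weights $\theta_j$. To keep the coefficient $1$ in Theorem 1, we first show that replacing their share of each squared row norm by its mean hardly increases the maximum.

Put $k_0=\min\{k,\lfloor m^\eta\rfloor\}$. For $k_0\le j\le k$ let $J_j=\{k_0+1,\dots,j\}$. Let $R_j$ be the largest row norm of $Z$ after the columns in $J_j$ are deleted. Define

$$y_j=\frac1m\sum_{l\in J_j}c_l^2,\qquad R_*^2=\max_{k_0\le j\le k}(R_j^2+y_j).$$

Clearly $R^2\le R_*^2\le2R^2$.

**Lemma 4.** *As $m\to\infty$, $R_*/R\to1$ in probability, uniformly in $k$ and in the multisets of entries.*

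Proof. Assume $k>k_0$, since otherwise $R_*=R$. For $l>k_0$ we have $c_l^2\le my/l\le m^{1-\eta}R^2$. Put $Q=\frac1m\sum_{l>k_0}\sum_iz_{il}^4$. We first show that $Q/R^4\to0$ in probability.

Fix an integer $M\ge2$. Before permuting, mark the $\lceil m/M\rceil$ entries of largest absolute value in the columns $l>k_0$. Let $b$ be the smallest marked absolute value. Then

$$Q\le b^2y+2a^4/M\le b^2R^2+2R^4/M .$$

If some column has more than $m^{1-\eta/2}$ marks, then $b^2\le m^{-\eta/2}R^2$. Otherwise the number of marks in a row is a sum of independent Bernoulli variables with means at most $m^{-\eta/2}$ and total mean tending to $1/M$. By the Poisson approximation, it is at least $M$ with probability at least some $p(M)>0$.

The indicators of the marks are negatively associated, since they form independent random permutations of fixed vectors [10]. Hence the probability that all rows have fewer than $M$ marks is at most the product $(1-p(M))^m$. In either case $b^2\le R^2/M$ with probability tending to one, and then $Q\le3R^4/M$. As $M$ is arbitrary, the claim follows.

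Now fix $j$, and let $i$ be the first row attaining $R_j$. This index is independent of the columns in $J_j$. So $\sum_{l\in J_j}z_{il}^2$ has mean $y_j$ and variance at most $Q$. By Chebyshev's inequality,

$$R_j^2+y_j\le R^2+M\sqrt Q$$

with probability at least $1-M^{-2}$. For each $t=0,\dots,M$, apply this to the least $j$ with $y_j\ge ty/M$, if there is one. Since $R_j$ is non-increasing in $j$, we get $R_*^2\le R^2+M\sqrt Q+y/M$ with probability at least $1-2/M$. Let $m\to\infty$ and then $M\to\infty$. ∎

**Lemma 5.** *Let $r\ge\sqrt y$, $t>0$ and $\kappa=\pm1$, with $t<1$ if $\kappa=-1$. There is a non-random $\beta$ with $0\le\beta<\min\{1,t\}$ such that the numbers*

$$\alpha=(1+\kappa\beta)\frac{r^2}t,\qquad\theta_j^2=\alpha+\beta c_j^2,\qquad\tau=\frac{t-\beta}{1+\kappa\beta}\in(0,t]$$

*have the following properties:*

*(i) $\sum_{j>k_0}c_j^4/\theta_j^4\le m$;*

*(ii) if $R_*\le r$, then $\sum_jz_{ij}^2/\theta_j^2\le\tau$ for all $i$;*

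*(iii) $(1+\kappa\tau)(C^2+\kappa\Theta^2)=(1+\kappa t)(C^2+\kappa r^2/t)$.*

Proof. Statement (iii) is an identity. For any $\beta\in[0,1)$ put $\pi_j=1-\alpha/\theta_j^2$ for $k_0<j\le k$, and put $\pi_{k_0}=1$, $\pi_{k+1}=0$. This sequence is non-increasing. If $R_*\le r$, then for all $i$ and all $k_0\le j\le k$,

$$\sum_lz_{il}^2-\sum_{l\in J_j}\Big(z_{il}^2-\frac{c_l^2}m\Big)\le r^2 .$$

Average these inequalities with the coefficients $\pi_j-\pi_{j+1}$, divide by $\alpha$, and use $\theta_l^2\ge\alpha$ for $l\le k_0$. The result is

$$\sum_l\frac{z_{il}^2}{\theta_l^2}\le\frac t{1+\kappa\beta}-\Psi,\qquad\text{where}\quad\Psi=\frac1{m\alpha}\sum_{l>k_0}\pi_lc_l^2. \tag{12}$$

If (i) holds for $\beta=0$, take $\beta=0$, and (ii) follows.

Otherwise put $v_l=c_l^2/\theta_l^2$, and consider any $\beta\in[0,1)$ with $\sum_{l>k_0}v_l^2\ge m$. As $k\le m$, the power mean inequality gives $\sum_{l>k_0}v_l^p\ge m$ for all $p\ge2$. Since $\beta v_l<1$, we may expand a geometric series to get

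$$\Psi=\frac\beta m\sum_{l>k_0}\frac{v_l^2}{1-\beta v_l}\ge\frac\beta{1-\beta}\ge\frac\beta{1+\kappa\beta}. \tag{13}$$

On the other hand, $\Psi<y/\alpha\le t/(1+\kappa\beta)$. Every such $\beta$ is therefore less than $t$.

It follows that $\sum_{l>k_0}v_l^2<m$ at $\beta=t$ if $t<1$. If $t\ge1$, then $\kappa=1$, and the sum is less than $m$ for $\beta$ close to $1$. By continuity, some $\beta\in(0,1)$ gives equality in (i). It satisfies $\beta<t$, and (12) and (13) give (ii). ∎

### 3.3 Proof of Theorem 1

Take $\eta<\varepsilon$ small in terms of $\varepsilon$, and put $\vartheta=m^{\eta-1/2}$. Let $r/\sqrt y$ run over the integer powers of $1+\eta$ in $[1,3\sqrt m]$. Let $t$ run over the integer powers of $1+\eta$ in $[\vartheta/\eta,1/\eta]$. This gives at most $K\log^2m$ pairs $(r,t)$.

For each pair and each admissible $\kappa$, take $\theta_j$ and $\tau$ from Lemma 5, and set

$$\hat\theta_j^2=(1+2\eta)\theta_j^2+\vartheta c_j^2 .$$

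Then $c_j^2/\hat\theta_j^2\le m^{1/2-\eta}$, and

$$\sum_jc_j^4/\hat\theta_j^4\le k_0m^{1-2\eta}+(1+2\eta)^{-2}m\le(1-\eta)m .$$

If $R_*\le r$, condition (7) holds for the weights $\hat\theta_j$. By Lemma 3, a union bound and Lemma 4, the following is true with probability tending to one, uniformly in $X$. For some $r$ with $R_*\le r\le(1+\eta)^2R$, the conclusions of Lemma 3 hold with $\hat\Theta$ for all $t$ and $\kappa$.

Since $\beta<t$, we have $(1+\kappa\tau)\Theta^2\le tC^2+(1+\kappa t)r^2/t$. Also $\vartheta\le\eta t$ and $\vartheta\le\eta$. Together with Lemma 5 (iii), these bounds turn (8) and (9) into

$$Z^TZ\le C^2+\lambda\big(tC^2+r^2/t+r^2\big), \tag{14}$$

$$Z^TZ\ge C^2+r^2-\lambda\big(tC^2+r^2/t\big)-5a^2\qquad(t<1), \tag{15}$$

where now $\lambda=1+8\eta$.

Let $x$ be a unit vector and $c=\|Cx\|$. Let $t_0\le2\vartheta/\eta$ be the smallest value of $t$, and put

$$D=\lambda(1+\eta)r+\lambda t_0c,\qquad D'=D+\sqrt{D^2-r^2}.$$

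If $c<\eta r$, use the largest value of $t$, which lies in $[1/(2\eta),1/\eta]$. Then (14) gives $\|Zx\|^2\le\lambda(1+4\eta)r^2\le D^2$.

If $c\ge\eta r$, use the largest $t\le r/c$, or $t_0$ if there is none. Then $tc^2+r^2/t\le(2+\eta)rc+2t_0c^2$, so that $\lambda(tc^2+r^2/t)\le2cD$. By (14), $\|Zx\|^2\le c^2+2cD+\lambda r^2$. In both cases $\|Zx\|\le c+D\le c+D'$.

If $c>D'$, the chosen $t$ is less than $1$, and (15) gives

$$\|Zx\|^2+5a^2\ge c^2+r^2-2cD=(c-D)^2-(D'-D)^2\ge(c-D')^2 .$$

Thus (2) holds with $D'$ in place of $\Delta(c)$.

Finally, write $e=D-r$. Then $\sqrt{D^2-r^2}\le e+\sqrt{2re}\le e+\sqrt\eta\,r+e/\sqrt\eta$. Hence

$$D'\le\big(1+O(\sqrt\eta)\big)R+Km^{\eta-1/2}c,$$

with an absolute constant in the $O$-term. For small $\eta$ and large $m$ this is at most $\Delta(c)$. ∎

### 3.4 Some Corollaries

**Corollary 1.** *Under the assumptions of Theorem 1 and on its event, for all $i=1,\dots,k$,*

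$$\big(c_i-\Delta(c_i)\big)_+^2-5a^2\le\sigma_i^2(Z)\le\big(c_i+\Delta(c_i)\big)^2,$$

$$\big(\bar\sigma_i-\Delta(\bar\sigma_i)\big)_+^2-5a^2\le\sigma_i^2(X)\le\big(\bar\sigma_i+\Delta(\bar\sigma_i)\big)^2 .$$

Proof. Both bounds in (2) are non-decreasing in $c$, so the first line follows from the Courant–Fischer theorem. For the second, add $\langle s,x\rangle^2/m$ to all three parts of (2). By (1) and the triangle inequality in the plane, (2) remains true with $\|Xx\|$ and $\|G^{1/2}x\|$ in place of $\|Zx\|$ and $\|Cx\|$. Apply Courant–Fischer again. ∎

Section 4 of [11] asks how to verify $\sigma_i(X_{\rm left})\ge\|X_{\rm right}\|$ before running the block-Givens algorithm, and it offers a heuristic test. Under (S) we obtain a rigorous one.

**Corollary 2.** *Let $X_{\rm left}$ consist of the first $l<k$ columns and $X_{\rm right}$ of the others. On the event of Theorem 1, for all $i\le l$, the inequality $\sigma_i(X_{\rm left})\ge\|X_{\rm right}\|$ holds whenever*

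$$\big(c_i-\Delta(c_i)\big)_+^2\ge\big(c_{l+1}+\Delta(c_{l+1})\big)^2+5a^2+\frac1m\sum_{j>l}|u_j|^2 .$$

Indeed, apply (1) and (2) to the vectors supported on the first $i$ coordinates, and then to those supported on the last $k-l$.

## 4 Matrices that Attain the Estimates

### 4.1 Proof of Theorem 2

The argument is a weighted variant of the bidiagonalization of a Gaussian matrix (cf. [15]). All $o$- and $O$-terms are meant in probability. Put

$$A_2=\sum c_j^2,\qquad A_4=\sum c_j^4,\qquad d=A_2/\sqrt{A_4}.$$

The hypothesis gives $A_2\ge m^\delta c_1^2$. Hence $m^{\delta/2}\le d\le\sqrt k\le\sqrt m$.

Let $\Xi$ be a standard Gaussian map from $\mathbb R^k$ to $\mathbf 1^\perp$. We may write $Z=m^{-1/2}\,\Xi CT^{-1}$, where $T$ is the diagonal matrix of column norms of $m^{-1/2}\Xi$. By Gaussian concentration, $\|T-1\|=O(\sqrt{\log m/m})$, all rows of $\Xi C$ have norm $(1+o(1))\sqrt{A_2}$, and all entries of $\Xi C$ are $O(c_1\sqrt{\log m})$. Hence

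$$R=(1+o(1))\sqrt{A_2/m},\qquad a=o(R),\qquad c_1\|T-1\|=o(R).$$

Theorem 1, with arbitrarily small $\varepsilon<\delta/2$, shows that both extrema lie in $[-1-o(1),1+o(1)]$. We obtain the opposite inequalities from vectors $x=Tx'/\|Tx'\|$. It suffices to find $x'$ for which

$$\frac{\|\Xi Cx'\|-\sqrt m\,\|Cx'\|}{\|x'\|} \tag{16}$$

is close to $\sqrt{A_2}$, and another $x'$ for which it is close to $-\sqrt{A_2}$.

Fix $n\ge2$ and a unit vector $p_0\in\mathbf 1^\perp$. We construct orthonormal vectors $p_0,\dots,p_n$ in $\mathbf 1^\perp$ and $q_0,\dots,q_{n-1}$ in $\mathbb R^k$. Step $l=0,\dots,n-1$ is as follows.

1. Reveal the component of $\Xi^Tp_l$ orthogonal to $q_0,\dots,q_{l-1}$. Add an independent standard Gaussian vector in their span, and call the result $h_l$.
2. Obtain $q_l$ from $C^2h_l$ by Gram–Schmidt orthonormalization against $q_0,\dots,q_{l-1}$.
3. Reveal the component of $\Xi q_l$ orthogonal to $p_0,\dots,p_l$, and write it as $b_lp_{l+1}$ with $b_l>0$.

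At each stage the unrevealed block of $\Xi$ is standard Gaussian and independent of the past. So the $h_l$ are independent standard Gaussian vectors, $b_l=\sqrt m+O(1)$, and

$$\Xi q_l=\sum_{i\le l}\langle h_i,q_l\rangle p_i+b_lp_{l+1}.$$

By Chebyshev's inequality,

$$\langle Ch_i,Ch_l\rangle=A_2(\delta_{il}+o(1)),\qquad\langle C^2h_i,C^2h_l\rangle=A_4(\delta_{il}+o(1)).$$

Therefore $q_l=Cx_l$, where $x_l=A_4^{-1/2}\sum_{i\le l}(\delta_{il}+o(1))Ch_i$. It follows that

$$\langle x_i,x_l\rangle=\frac{A_2}{A_4}(\delta_{il}+o(1)),\qquad\Xi Cx_l=d\,p_l+\sqrt m\,p_{l+1}+o(d).$$

Take $x'=n^{-1/2}\sum_{l<n}(\pm1)^lx_l$. Then $\|Cx'\|=1$, $\|x'\|=(1+o(1))\,d/\sqrt{A_2}$, and

$$\|\Xi Cx'\|=\Big(m+d^2\pm2(1-1/n)\,d\sqrt m\Big)^{1/2}+o(d).$$

For the plus sign, the square root is at least $\sqrt m+(1-1/n)d$. For the minus sign, it is at most $\sqrt m-(1-\sqrt{2/n})\,d$, because $d\le\sqrt m$. So (16), multiplied by the chosen sign, is at least $(1-\sqrt{2/n}-o(1))\sqrt{A_2}$. Since $n$ is arbitrary, the theorem follows. ∎

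### 4.2 Three Examples

**Example 1** (sparsity does not lower the constant). Let the entries of $X$ be independent, equal to $1$ with probability $m^{-1/2}$ and to $0$ otherwise. Let $k/m\to\varrho^2$, where $0<\varrho\le1$. By Chernoff's inequality, with high probability all $c_j$ are $(1+o(1))m^{1/4}$, and hence so are all $\bar\sigma_i$ with $i\ge2$. Likewise $R=(\varrho+o(1))m^{1/4}$, while $a\le1$.

We use the Marchenko–Pastur theorem [2, Theorem 3.10]. For independent centered entries of variance $1$ that are uniformly $o(\sqrt m)$, it says that the empirical law of the singular values divided by $\sqrt m$ converges to a law with support $[1-\varrho,1+\varrho]$. The rank-one mean of $X$ does not affect the limit. Hence, with high probability,

$$\sigma_2(X)\ge\bar\sigma_2+(1-o(1))R,\qquad\sigma_k(X)\le\bar\sigma_k-(1-o(1))R .$$

Both sides of Corollary 1 are thus attained asymptotically by sparse zero-one matrices, for every fixed aspect ratio.

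**Example 2** (the largest row cannot be replaced by an average row). Let $k=\lfloor m/\log m\rfloor$. Let the columns be independent and uniform on the part of the sphere $\{|u|=2,\ \|u\|^2=2\}$ that lies in the non-negative orthant. Conditions $(S_1)$ and $(S_2)$ of [11] hold, and so does the uniformity assumption of its Corollary 8 (iii).

Since $\|u\|^2\le|u|\max_iu_i$, the largest entry of each column is at least $1$. Its position is uniformly distributed. For fixed $\ell$, the number of rows that receive exactly $\ell$ of these entries has mean $(1+o(1))m/(\ell!\log^\ell m)$. By the Efron–Stein inequality its variance is $O(m)$, so it is positive with high probability. Therefore $R\to\infty$ in probability.

Now $\sigma_1(X)\ge\sigma_1(Z)\ge R$, while $c_1\le\sqrt2$ and $\sigma_1(G)=2+4(k-1)/m\to2$. Consequently

$$\sigma_1(Z)-c_1\ge(1-o(1))R,\qquad E\sigma_1^2(X)-\sigma_1(G)\to\infty .$$

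The root mean square row norm is at most $\sqrt{2k/m}$ and tends to $0$. So does the bound of order $c_1^2\sqrt{k/m}$ asserted in Corollary 8 (iii) of [11], which is therefore false as stated.

**Example 3** (the exponent $\varepsilon-1/2$ cannot be replaced by $-1/2$). Let $m$ be even and $k=2$. Let the columns be the indicators of independent uniformly random subsets with $m/2$ elements. Then $c_1=c_2=\sqrt m/2$, $R=1/\sqrt2$ and $\sigma_1^2(Z)=c_1^2+|\langle z_1,z_2\rangle|$.

By the central limit theorem for the hypergeometric distribution, $\sigma_1(Z)-c_1$ converges in law to $|\mathcal N|/4$, where $\mathcal N$ is standard normal. Hence no fixed multiple of $R+m^{-1/2}c_1$ bounds this difference with probability tending to one.
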